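\documentclass[12pt]{article}
\usepackage[height=8.85in,width=6.45in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,times}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Div}{div}

\title{\bfseries A Short Proof of SDE--ODE Correctness in Flow Matching\\
via Log-Density Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We give a short proof of the correctness theorem of \citet{su2026}: a flow
matching model with $L^2$ velocity error $\epsilon$ has ODE and SDE samplers
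whose outputs are $O(\sqrt\epsilon)$ apart in total variation.
For the ODE, we add two pointwise inequalities for log-densities and take an
expectation.
For the SDE, we differentiate one function along the true ODE and complete a
square.
The argument needs no score estimate for the learned density, no
Wasserstein-to-TV interpolation, no auxiliary diffusion and no change of measure.
It gives the full theorem with a smaller constant and slightly weaker smoothness
assumptions.

\tableofcontents

\section{Introduction}

Flow matching \citep{lipman2022,liu2022,albergo2023} generates samples by solving
an Ordinary Differential Equation (ODE) with a learned velocity.
Reinforcement learning methods such as Flow-GRPO \citep{liu2025} need random
transitions, so they train with a Stochastic Differential Equation (SDE) built
from the same velocity.
The two samplers have the same marginals when the velocity is exact.
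\citet[Theorems 4.1 and C.1]{su2026} show that a velocity error $\epsilon$
separates them by at most $O(\sqrt\epsilon)$ in Total Variation (TV).
Their constants do not depend on the target distribution.

Their proof compares each sampler with the true flow and rests on four lemmas.
Three concern the ODE: a Wasserstein bound, a bound on the gradient of the learned
density, and a smoothing inequality that turns these two into a TV bound.
The fourth is a localized Girsanov theorem.
It is applied to an auxiliary diffusion, whose marginals are identified by
uniqueness for the Fokker--Planck equation.

We keep the comparison with the true flow and make each half a direct computation.
The main observation is that the symmetrized Kullback--Leibler (KL) divergence
needs only a \emph{one-sided} bound on each log-density, at one pair of coupled
points.
Liouville's formula gives this bound for the learned density, and convexity gives
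it for the true one.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{A Direct Proof.}
We prove the correctness theorem (Theorem~\ref{thm:informal}) from textbook facts,
which are stated in Appendix~\ref{app:prelim}.
Table~\ref{tab:compare} lists the steps that disappear and the tools that remain.
\item \textbf{Full Strength.}
Our bound implies that of \citet{su2026} with their explicit constants, for every
$\epsilon$ (Remark~\ref{rem:constants}).
The learned velocity need not be twice differentiable.
Their performance transfer theorem follows as well (Theorem~\ref{thm:transfer}).
\end{itemize}

\textbf{Related Works.}
Evaluating the symmetrized KL divergence on a coupling is an idea we take from
\citet{polyanskiy2016}.
Appendix~\ref{app:related} credits the other ingredients and discusses nearby
error bounds.

\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:theory} states the
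results, and Section~\ref{sec:discussion} explains where each assumption enters.
Appendices~\ref{app:proof} and~\ref{app:transfer} contain the complete proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Both also use the score identity,
Gr\"onwall's inequality, Liouville's formula and Pinsker's inequality.}
\label{tab:compare}
\begin{tabular}{p{0.2\textwidth}p{0.37\textwidth}p{0.33\textwidth}}
\toprule
Step & \citet{su2026} & This paper\\
\midrule
True density & $L^1$ gradient bound & Tangent inequality\\
Learned score & Evolution equation and its estimate & Not needed\\
Wasserstein to TV & Gaussian smoothing, $W^{1,1}$ approximation, choice of
bandwidth & Not needed\\
Auxiliary diffusion & Fokker--Planck uniqueness & Not needed\\
SDE entropy bound & Girsanov, drift cutoff, data processing, lower
semicontinuity & Backward equation, mollified drift, variational formula\\
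\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

Throughout, $0<T<1$ is fixed, $|\cdot|$ is the Euclidean norm, and
$\TV(P,Q)=\sup_B|P(B)-Q(B)|$ over Borel sets $B$.

\textbf{Flow Matching.}
Let $\xi_0\sim p_0=\mathcal N(0,I_d)$ and $\xi_1\sim p_1$ be independent, with
$\E|\xi_1|^2<\infty$.
The linear path $\xi_t=t\xi_1+(1-t)\xi_0$ has density
\begin{equation}
\label{eq:mixture}
p_t^\star(x)=\bigl(2\pi(1-t)^2\bigr)^{-d/2}\,
\E\exp\Bigl(-\frac{|x-t\xi_1|^2}{2(1-t)^2}\Bigr),\qquad 0\le t\le T.
\end{equation}
Its true velocity is $u(x,t)=\E[\xi_1-\xi_0\mid\xi_t=x]$.
As in \citet{su2026}, we assume that $u$ is continuous, $C^1$ in $x$, and
Lipschitz in $x$ uniformly on $[0,T]$.
We also start from the same basic property of flow matching
\citep{lipman2022,liu2022}: the solution of
\[
\dd X_t=u(X_t,t)\,\dd t,\qquad X_0\sim p_0,
\]
has density $p_t^\star$ at time $t$.
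We write $v=u_\theta$ for the learned velocity.
It has \emph{error at most $\epsilon$} if
\begin{equation}
\label{eq:error}
\int_0^T\E|w_t|^2\,\dd t\le\epsilon^2,
\qquad\text{where}\quad w_t:=u(X_t,t)-v(X_t,t).
\end{equation}

\textbf{ODE and SDE Inference.}
Given a continuous noise schedule $\lambda:[0,T]\to(0,\infty)$, put
\[
\kappa_t:=1+\frac{\lambda_t t}{2(1-t)},\qquad
b(x,t):=\kappa_t v(x,t)-\frac{\lambda_t}{2(1-t)}\,x .
\]
The two samplers start from $p_0$ and solve
\begin{equation}
\label{eq:samplers}
\dd Y_t=v(Y_t,t)\,\dd t,\qquad
\dd Z_t=b(Z_t,t)\,\dd t+\sqrt{\lambda_t}\,\dd W_t,
\end{equation}
where $W$ is a Brownian motion independent of $Z_0$.
We denote the laws of $Y_T$ and $Z_T$ by $p_T$ and $q_T$, and use the same symbol
for a law and its density.

\section{Theoretical Analysis}
\label{sec:theory}

Both results of this section are due to \citet{su2026}, apart from the smaller
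constant and the weaker smoothness assumption.

\subsection{Correctness}

\begin{theorem}[Correctness, Informal]
\label{thm:informal}
Suppose that $v$ is $L$-Lipschitz in space, that its divergence is $H$-Lipschitz
in space, and that its error is at most $\epsilon$. Then
\[
\TV(p_T,q_T)=O(\sqrt\epsilon),
\]
with a constant determined by $d,T,L,H$ and $\lambda$.
\end{theorem}

\begin{proof}
The precise statement is Theorem~\ref{thm:formal}, proved in
Appendix~\ref{app:main}.
\end{proof}

The identity behind the ODE half is
\begin{equation}
\label{eq:jeffreys}
\KL(p_T^\star\|p_T)+\KL(p_T\|p_T^\star)
=\E\Bigl[\log\frac{p_T(Y_T)}{p_T(X_T)}
+\log\frac{p_T^\star(X_T)}{p_T^\star(Y_T)}\Bigr].
\end{equation}
It is a rearrangement of the four logarithms that define the left side.
On the right, each ratio compares \emph{one} density at two nearby points, and an
upper bound on each ratio is enough.

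\subsection{SDE-to-ODE Performance Transfer}

For a measurable reward $r$ with $|r|\le R$, let $J_{\rm ODE}(v)=\E\,r(Y_T)$ and
$J_{\rm SDE}(v)=\E\,r(Z_T)$.

\begin{theorem}[Performance Transfer]
\label{thm:transfer}
Let $v_0,v_1,\dots$ satisfy the assumptions of Theorem~\ref{thm:formal} with errors
$\epsilon_0,\epsilon_1,\dots$, and let $\delta_k$ be the right side of
\eqref{eq:main} for $v_k$.
If $J_{\rm SDE}(v_{k+1})\ge J_{\rm SDE}(v_k)+\Delta_k$, then
\[
J_{\rm ODE}(v_{k+1})\ge J_{\rm ODE}(v_k)+\Delta_k-2R(\delta_k+\delta_{k+1}).
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:transfer} deduces this from Theorem~\ref{thm:formal}.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The proof shows what each assumption is for.
The constant $L$ keeps two learned trajectories close, and $H$ keeps the volume
changes along them close.
Early stopping leaves Gaussian noise of variance $(1-T)^2$ in $p_T^\star$, which
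limits how concave $\log p_T^\star$ can be, whatever the target.
Positive noise $\lambda_t$ supplies the negative square that absorbs the velocity
error in the SDE half.
Like the original theorem, the result concerns continuous-time samplers and does
not cover discretization error or $T=1$.

\appendix
\part*{Appendix}

\section{Related Works}
\label{app:related}

\textbf{Flow Matching Error Bounds.}
The closest work is \citet{su2026}, which contains the only earlier proof of this
theorem that we know.
We retain its triangle inequality through $p_T^\star$.
The forward Gr\"onwall estimate is standard; see \citet{benton2023}.

Several papers treat the ODE half under other hypotheses.
\citet{huang2024} obtain a square-root TV rate for probability flow ODEs from
characteristics and a Gagliardo--Nirenberg inequality, with constants that depend
on the data.
\citet{su2025} obtain a KL bound of order $\epsilon+\epsilon^2$ from the entropy
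identity of \citet{albergo2023} and an estimate of the score error.
They assume bounds on the true score and on both velocities.
\citet{huang2026} bound KL in both directions, with sharp exponents, when both
velocities have bounded Jacobians and uniformly H\"older divergences.
So a two-sided KL bound of order $\epsilon$ is already known in that setting, and
we claim no priority for it.
The theorem proved here assumes no such modulus for $\Div u$, and its constants
involve neither $u$ nor $p_1$.

\textbf{Entropy Bounds from Couplings.}
Identity \eqref{eq:jeffreys} appears in the proof of Proposition~1 of
\citet{polyanskiy2016}.
They estimate it for densities with $|\nabla\log p(x)|\le c_1|x|+c_2$.
Applying that proposition here would require a score bound for $p_T$ and would
bring in moments of the target.
Our two one-sided inequalities avoid both.
One comes from the likelihood formula for continuous normalizing flows
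\citep{chen2018}.
The other is the well-known semi-log-convexity of Gaussian convolutions, used for
example by \citet{eldan2018}.

\textbf{Entropy Bounds for Diffusions.}
Inequality \eqref{eq:klsde} is the same as in \citet{su2026}, and bounds of this
type appear in \citet{bogachev2016} and \citet{albergo2023}.
We derive it with the classical logarithmic transformation of the backward
equation \citep{fleming1978}.
\citet{mimikos2024} earlier used solutions of the backward equation as test
functions in the error analysis of score-based models.

\section{Proof of Theorem~\ref{thm:informal}}
\label{app:proof}

\subsection{Preliminaries}
\label{app:prelim}

We use three textbook facts.

\begin{fact}[Pinsker and Donsker--Varadhan]
\label{fact:kl}
For probability measures $P,Q$ on $\R^d$,
\[
2\,\TV(P,Q)^2\le\KL(P\|Q)
=\sup_{f\in C_c^\infty(\R^d)}\bigl\{\E_Pf-\log\E_Qe^f\bigr\}.
\]
\end{fact}
See \citet[Lemma 2.5]{tsybakov2009} and \citet[Lemma 1.4.3]{dupuis1997}.
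The supremum is usually taken over bounded continuous functions.
Each of these is a bounded pointwise limit of functions in $C_c^\infty$, so the
value is the same.

\begin{fact}[Liouville's Formula]
\label{fact:liouville}
Let $v$ and $D_xv$ be continuous, with $D_xv$ bounded.
Then the flow $y_0\mapsto y_T$ of $\dot y_t=v(y_t,t)$ is a $C^1$ diffeomorphism of
$\R^d$, and every solution satisfies
\[
\log p_T(y_T)=\log p_0(y_0)-\int_0^T\Div v(y_t,t)\,\dd t .
\]
\end{fact}
This is the change of variables formula, since the flow has Jacobian determinant
$\exp\int_0^T\Div v(y_t,t)\,\dd t$ \citep[Chapter V]{hartman1964}.

\begin{fact}[Backward Equation]
\label{fact:backward}
Let $b$ and $g:\R^d\to\R$ be continuous, with bounded continuous spatial
derivatives of orders one and two.
Then $h(x,t):=\E[g(Z_T)\mid Z_t=x]$ is $C^2$ in $x$ and $C^1$ in $t$, has bounded
spatial derivatives of orders one and two, and solves
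\[
\partial_th+b\cdot\nabla h+\tfrac{\lambda_t}{2}\Delta h=0,\qquad h(\cdot,T)=g .
\]
\end{fact}
See \citet[Chapter 5, Sections 5--6]{friedman1975}.
The derivatives of $h$ are bounded because, with additive noise, the first two
derivatives of $Z$ in its starting point solve linear ODEs with bounded
coefficients.

The next lemma records the standard properties of \eqref{eq:mixture} that we need.

\begin{lemma}[The True Density]
\label{lem:true}
For $0\le t\le T$, the score $s_t:=\nabla\log p_t^\star$ satisfies
\begin{gather}
s_t(x)=\frac{t\,u(x,t)-x}{1-t},\qquad
\E|s_t(X_t)|^2\le\frac{d}{(1-t)^2},
\label{eq:score}\\
\log\frac{p_t^\star(x)}{p_t^\star(y)}
\le s_t(x)\cdot(x-y)+\frac{|x-y|^2}{2(1-t)^2}
\qquad\text{for all }x,y\in\R^d .
\label{eq:tangent}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:mixture} gives $s_t(x)=-\E[\xi_0\mid\xi_t=x]/(1-t)$.
Now \eqref{eq:score} follows from $\xi_0=\xi_t-t(\xi_1-\xi_0)$ and Jensen's
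inequality.
Expanding the square in \eqref{eq:mixture} shows that
$\log p_t^\star(x)+|x|^2/(2(1-t)^2)$ is the logarithm of an average of
exponentials of affine functions of $x$.
It is therefore convex, by H\"older's inequality, and \eqref{eq:tangent} says that
it lies above its tangent plane at $x$.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:informal}}
\label{app:main}

\begin{theorem}[Formal Version of Theorem~\ref{thm:informal}]
\label{thm:formal}
In the setting of Section~\ref{sec:prelim}, let $v$ and $D_xv$ be continuous, with
\[
\|D_xv(x,t)\|_{\rm op}\le L,\qquad
|\Div v(x,t)-\Div v(y,t)|\le H|x-y|
\]
for all $x,y\in\R^d$ and $t\in[0,T]$. Put
\[
A:=\sqrt d+\frac{\sqrt d}{1-T}+HT,\qquad
M:=A\sqrt T\,e^{LT},\qquad
C_{\lambda,T}:=\max_{0\le t\le T}\frac{\kappa_t^2}{\lambda_t}.
\]
If \eqref{eq:error} holds, then
\begin{equation}
\label{eq:main}
\TV(p_T,q_T)\le\sqrt{\frac{M\epsilon}{2}}+\frac{\sqrt{C_{\lambda,T}}}{2}\,\epsilon .
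\end{equation}
\end{theorem}

\begin{proof}
By the triangle inequality, it suffices to bound $\TV(p_T^\star,p_T)$ by the first
term and $\TV(p_T^\star,q_T)$ by the second.

\textbf{Step 1: The ODE.}
Given the true trajectory $X$, let $Y$ and $\bar Y$ solve the learned ODE with
\[
Y_0=X_0,\qquad \bar Y_T=X_T .
\]
Gr\"onwall's inequality, run forward from $0$ and backward from $T$, gives
$|Y_t-X_t|\le e^{LT}\int_0^t|w_\tau|\,\dd\tau$ and
$|\bar Y_t-X_t|\le e^{LT}\int_t^T|w_\tau|\,\dd\tau$. Hence
\[
|Y_t-\bar Y_t|\le D:=e^{LT}\int_0^T|w_\tau|\,\dd\tau
\qquad\text{for all }t\in[0,T],
\]
and $\E D^2\le Te^{2LT}\epsilon^2$ by Cauchy--Schwarz.
Fact~\ref{fact:liouville}, applied to $Y$ and $\bar Y$, gives
\begin{align*}
\log\frac{p_T(Y_T)}{p_T(X_T)}
&=\frac{|\bar Y_0|^2-|Y_0|^2}{2}
+\int_0^T\bigl[\Div v(\bar Y_t,t)-\Div v(Y_t,t)\bigr]\dd t\\
&\le |X_0|\,D+\frac{D^2}{2}+HTD .
\end{align*}
Since $|X_T-Y_T|\le D$, inequality \eqref{eq:tangent} gives
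\[
\log\frac{p_T^\star(X_T)}{p_T^\star(Y_T)}
\le|s_T(X_T)|\,D+\frac{D^2}{2(1-T)^2}.
\]
Add these two inequalities.
The left sides sum to $\log(p_T^\star/p_T)(X_T)+\log(p_T/p_T^\star)(Y_T)$.
These log-likelihood ratios have integrable negative parts, and their means are the
two KL divergences.
By Cauchy--Schwarz, $\E|X_0|^2=d$ and \eqref{eq:score},
\[
\KL(p_T^\star\|p_T)+\KL(p_T\|p_T^\star)
\le A\sqrt{\E D^2}+\frac{1+(1-T)^{-2}}{2}\,\E D^2
\le M\epsilon+\frac{(M\epsilon)^2}{2},
\]
where the last step uses $1+(1-T)^{-2}\le A^2$.
The left side is at least $4\,\TV(p_T^\star,p_T)^2$ by Pinsker's inequality.
So $\TV(p_T^\star,p_T)^2\le M\epsilon/2$ when $M\epsilon\le2$.
When $M\epsilon>2$, the same bound holds because $\TV\le1$.

\textbf{Step 2: The SDE.}
Fix $f\in C_c^\infty(\R^d)$. We claim that
\begin{equation}
\label{eq:dual}
\E f(X_T)-\log\E e^{f(Z_T)}\le\tfrac12C_{\lambda,T}\,\epsilon^2 .
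\end{equation}
We may assume that $v$ has bounded continuous second derivatives in $x$.
Indeed, mollifying $v$ in $x$ at radius $\eta$ achieves this and changes $v$ by at
most $L\eta$.
It thus changes $\epsilon$ by $O(\eta)$ and, by Gr\"onwall's inequality with the same
$Z_0$ and $W$, changes $Z_T$ by $O(\eta)$.
So \eqref{eq:dual} passes to the limit $\eta\to0$.

Apply Fact~\ref{fact:backward} with $g=e^f$.
Since $h\ge e^{\min f}>0$, the function $\psi:=\log h$ has bounded spatial
derivatives of orders one and two, and
\[
\partial_t\psi=-b\cdot\nabla\psi
-\tfrac{\lambda_t}{2}\bigl(\Delta\psi+|\nabla\psi|^2\bigr),
\qquad\psi(\cdot,T)=f .
\]
We follow $\psi$ along the true ODE, evaluating all functions at $(X_t,t)$.
Differentiation under the expectation is allowed because $u$ and $b$ grow at most
linearly.
Integration by parts gives $\E\Delta\psi=-\E[s_t\cdot\nabla\psi]$, as $p_t^\star$
and $\nabla p_t^\star$ are integrable.
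Also $u+\frac{\lambda_t}{2}s_t-b=\kappa_t(u-v)$ by \eqref{eq:score}. Therefore
\begin{align*}
\frac{\dd}{\dd t}\E\psi(X_t,t)
&=\E\Bigl[(u-b)\cdot\nabla\psi-\tfrac{\lambda_t}{2}\Delta\psi
-\tfrac{\lambda_t}{2}|\nabla\psi|^2\Bigr]\\
&=\E\Bigl[\kappa_tw_t\cdot\nabla\psi-\tfrac{\lambda_t}{2}|\nabla\psi|^2\Bigr]
\le\frac{\kappa_t^2}{2\lambda_t}\,\E|w_t|^2 ,
\end{align*}
by completing the square.
Integrate over $[0,T]$.
Jensen's inequality gives $\E\psi(X_0,0)\le\log\E h(X_0,0)=\log\E e^{f(Z_T)}$, and
\eqref{eq:dual} follows.
Taking the supremum over $f$ in Fact~\ref{fact:kl}, we obtain the required bound
\begin{equation}
\label{eq:klsde}
2\,\TV(p_T^\star,q_T)^2\le\KL(p_T^\star\|q_T)\le\tfrac12C_{\lambda,T}\,\epsilon^2 .
\end{equation}
Together with Step 1, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Recovering the Original Statement]
\label{rem:constants}
Theorem~C.1 of \citet{su2026} assumes that $v$ is $C^2$ in space with
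$\|D_xv\|_{\rm op}\le L$ and $|\nabla\Div v|\le H$, which implies our hypotheses.
Its bound is $C_{\rm ODE}\sqrt\epsilon+\frac12\sqrt{C_{\lambda,T}}\,\epsilon$, with
the same $C_{\lambda,T}$ and
\[
C_{\rm ODE}^2=\frac2\pi\sqrt T\,e^{LT}B_T,\qquad
B_T=\frac{c_d}{1-T}+e^{LT}c_d+H\int_0^Te^{L(T-\tau)}\,\dd\tau,
\]
where $c_d=\E|\xi_0|$.
From $|x|\ge d^{-1/2}\sum_i|x_i|$ we get $c_d\ge\sqrt{2d/\pi}$, so
$B_T\ge\sqrt{2/\pi}\,A$.
Hence $C_{\rm ODE}^2\ge(2/\pi)^{3/2}M>M/2$, because $\pi^3<32$.
Thus \eqref{eq:main} implies their bound for all values of the parameters.
\end{remark}

\section{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

This deduction is that of \citet{su2026}.

\begin{proof}
Expectations of $r$ under two laws differ by at most $2R$ times their TV distance.
So Theorem~\ref{thm:formal} gives
$|J_{\rm ODE}(v_k)-J_{\rm SDE}(v_k)|\le2R\delta_k$ for every $k$, and
\[
J_{\rm ODE}(v_{k+1})-J_{\rm ODE}(v_k)
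\ge J_{\rm SDE}(v_{k+1})-J_{\rm SDE}(v_k)-2R(\delta_k+\delta_{k+1}).
\]
The SDE increment on the right is at least $\Delta_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albergo et~al.(2023)]{albergo2023}
M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden.
Stochastic interpolants: A unifying framework for flows and diffusions.
arXiv:2303.08797, 2023.

\bibitem[Benton et~al.(2023)]{benton2023}
J.~Benton, G.~Deligiannidis, and A.~Doucet.
Error bounds for flow matching methods. arXiv:2305.16860, 2023.

\bibitem[Bogachev et~al.(2016)]{bogachev2016}
V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov.
Distances between transition probabilities of diffusions and applications to
nonlinear Fokker--Planck--Kolmogorov equations.
\emph{Journal of Functional Analysis}, 271, 2016.

\bibitem[Chen et~al.(2018)]{chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud.
Neural ordinary differential equations. In \emph{NeurIPS}, 2018.

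\bibitem[Dupuis and Ellis(1997)]{dupuis1997}
P.~Dupuis and R.~S. Ellis.
\emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Eldan and Lee(2018)]{eldan2018}
R.~Eldan and J.~R. Lee.
Regularization under diffusion and anticoncentration of the information content.
\emph{Duke Mathematical Journal}, 167, 2018.

\bibitem[Fleming(1978)]{fleming1978}
W.~H. Fleming. Exit probabilities and optimal stochastic control.
\emph{Applied Mathematics and Optimization}, 4, 1978.

\bibitem[Friedman(1975)]{friedman1975}
A.~Friedman. \emph{Stochastic Differential Equations and Applications, Volume 1}.
Academic Press, 1975.

\bibitem[Hartman(1964)]{hartman1964}
P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem[Huang et~al.(2024)]{huang2024}
D.~Z. Huang, J.~Huang, and Z.~Lin.
Convergence analysis of probability flow ODE for score-based generative models.
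arXiv:2404.09730, 2024.

\bibitem[Huang et~al.(2026)]{huang2026}
D.~Huang, T.~Li, and J.~Huang.
Conditional flow matching: Statistical guarantees and stability of generation.
arXiv:2612.42058, 2026.

\bibitem[Lipman et~al.(2022)]{lipman2022}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling. arXiv:2210.02747, 2022.

\bibitem[Liu et~al.(2022)]{liu2022}
X.~Liu, C.~Gong, and Q.~Liu.
Flow straight and fast: Learning to generate and transfer data with rectified flow.
arXiv:2209.03003, 2022.

\bibitem[Liu et~al.(2025)]{liu2025}
J.~Liu, G.~Liu, J.~Liang, Y.~Li, J.~Liu, X.~Wang, P.~Wan, D.~Zhang, and W.~Ouyang.
Flow-GRPO: Training flow matching models via online RL. arXiv:2505.05470, 2025.

\bibitem[Mimikos-Stamatopoulos et~al.(2024)]{mimikos2024}
N.~Mimikos-Stamatopoulos, B.~J. Zhang, and M.~A. Katsoulakis.
Score-based generative models are provably robust: An uncertainty quantification
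perspective. arXiv:2405.15754, 2024.

\bibitem[Polyanskiy and Wu(2016)]{polyanskiy2016}
Y.~Polyanskiy and Y.~Wu.
Wasserstein continuity of entropy and outer bounds for interference channels.
\emph{IEEE Transactions on Information Theory}, 62, 2016. arXiv:1504.04419.

\bibitem[Su et~al.(2025)]{su2025}
M.~Su, J.~Y.-C. Hu, S.~Pi, and H.~Liu.
On flow matching KL divergence. arXiv:2511.05480, 2025.

\bibitem[Su et~al.(2026)]{su2026}
M.~Su, T.-E. Lin, J.~Y.-C. Hu, G.~Ye, H.~Lu, S.~Wu, Z.~Wang, and H.~Liu.
Flow matching reinforcement learning via SDE inference. arXiv:2611.40316, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
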